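\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\best}{\mathsf{top}}
\newcommand{\seqalg}{\mathsf{seqalg}}
\newcommand{\seqopt}{\mathsf{seqopt}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{procedure}{Procedure}

\title{A Short Proof of the 2-Approximation for\\ Hiring Under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An employer has $k$ positions and time for $t$ offers. Each candidate has a known nonnegative value and accepts independently with a known probability. Purohit, Gollapudi and Raghavan showed that some fixed list of offers earns at least half as much as the best adaptive strategy, and hence that a dynamic program over value-ordered strategies is a 2-approximation. We prove this from first principles in a few lines. A new candidate can replace the weakest of $k$ hires, who accounts for at most a $1/k$ share of their total value, and summing this inequality gives the result. With different algorithms and similarly short proofs, we also lower their factor for parallel offers from 8 to 2 (a better factor is already known), and their factor for knapsack hiring with known sizes from 10 to 3.
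\end{abstract}

\section{Introduction}

An employer who is short of time cannot simply work down from the strongest applicant. Every rejection uses up time, so a good candidate who is likely to accept may deserve an offer more than an excellent one who is not. The best next offer also depends on the answers received so far, and the optimal plan can be a large decision tree.

\citet{PGR} introduced the hiring under uncertainty problem to capture this trade-off. Their main result is that giving up the tree for a fixed list costs at most a factor of 2, and that a dynamic program attains this factor. The existing proofs either work inside the optimal tree or construct a strategy from the solution of a relaxation. In this paper we ask: \emph{can the best list be compared with the optimum directly?}

Formally, there are $n$ candidates, $k\ge1$ positions and $t\ge1$ time steps. Candidate $i$ has a known value $v_i\ge0$ and is \emph{active}, that is, willing to accept an offer, with known probability $p_i$, independently of the others. A strategy makes at most one offer per step and at most one per candidate. Its choices may depend on earlier answers and on its own coins. Everyone who accepts is hired, and offers stop after $k$ hires. The objective is the expected total value of those hired. In the \emph{parallel} variant, a step may contain one offer for each unfilled position. In the \emph{knapsack} variant, candidates have known sizes $s_i\ge0$, and a budget on the total size hired replaces the limit of $k$ hires.

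\subsection{Our Contributions}

\begin{itemize}
\item In Section~\ref{sec:seq}, we give a short proof of the main result of \citet{PGR}, for all $k$ and $t$ and for their own algorithm. It consists of one exchange inequality, a telescoping sum and an expectation.
\item In Section~\ref{sec:par}, we give a deterministic 2-approximation for parallel offers, in place of their 8-approximation.
\item In Section~\ref{sec:knap}, we give a deterministic 3-approximation for knapsack hiring, in place of their 10-approximation.
\end{itemize}
Section~\ref{sec:seq} does not depend on the later sections, and none of our proofs relies on a cited result.

\subsection{Related Work}

\citet{PGR} sample a path in the optimal decision tree, cut it into segments and induct over the segments. Each segment is handled by integrating over value levels and applying an inequality of \citet{GNS}. \citet{BSZ} prove an adaptivity gap of 2 for all monotone submodular objectives, which also covers hiring. They induct on the tree, using two independent samples of the root and contracting the objective by both. Our proof is specific to the sum of the $k$ largest values, and it needs no tree, resampling or submodularity.

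A second line of work uses relaxations. \citet{EM} round a linear program and apply the correlation gap bound of \citet{Yan}; see also the tutorial of \citet{Ma}. They obtain a $1-e^{-k}k^k/k!$ fraction of the optimum for sequential offers and a $1-1/e$ fraction for parallel offers. Both guarantees are stronger than the ones proved here. The work closest to ours is that of \citet{GS} on the related ProbeMax problem (see \citealp[Section~2]{EM}, for a summary). They bound the adaptive optimum by a min-max problem over a threshold and a set, construct a set from its solution, and analyze that set by prophet inequality arguments. Our last step is essentially their upper bound at one particular threshold. The simplification is to take that threshold to be $1/k$ times the value of the best list itself. There is then no min-max problem to solve, no set to construct and no threshold strategy to analyze.

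The ingredients have familiar ancestors. For $k=1$, measuring each increment against the optimal value is a classical device in prophet inequalities \citep{HK}, and the resulting bound for a fixed set also follows from the rationing scheme of \citet{Alaei}. Identity~\eqref{eq:hire} below is standard in stochastic probing \citep{GN}. Sections~\ref{sec:par} and~\ref{sec:knap} use balanced prices in the manner of \citet{SC} and \citet{KW}. For the knapsack prophet inequality, \citet{DFKL} obtain a factor of 3 in this way when all sizes are at most half the budget, and 5 in general. Section~\ref{sec:knap} adapts their argument to a deadline and removes the size restriction by choosing the order of the offers.

\section{Sequential Offers: Why is a fixed list good enough?}
\label{sec:seq}

The \emph{list strategy} for a set $S$ makes offers to the members of $S$ in non-increasing order of value until $k$ have accepted or none remain. Let $A$ be the random set of active candidates. Let $\best(W)$ be the sum of the $k$ largest values in a set $W$, padded with zeros if $|W|<k$. The list strategy hires the best active members of $S$, so its expected value is
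\[
f(S)=\E[\best(S\cap A)].
\]
We write $M=\max_{|S|\le t}f(S)$ for the value of the best list, and $\seqopt$ for the value of the best adaptive strategy.

\subsection{Special case: One position ($k=1$)}

This case serves only as motivation. If we put candidate $i$ at the front of a list of value $g$, the value becomes
\[
p_iv_i+(1-p_i)g=g+p_i(v_i-g).
\]
No feasible list is worth more than $M$, so the gain is at least $p_i(v_i-M)$, whoever else is on the list. With $k$ positions, the same statement holds with $M/k$ in place of $M$.

\subsection{General case: Any number of positions}

\subsubsection{The adaptivity gap is at most 2}

For any strategy, let $P$ be the random set of candidates who receive offers, and let $H=P\cap A$ be the set hired. Whether $i$ receives an offer is determined by the other candidates' answers and the strategy's coins. Hence
\begin{equation}\label{eq:hire}
\Pr[i\in H]=p_i\Pr[i\in P].
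\end{equation}

\begin{lemma}\label{lem:gap}
$M\ge\frac12\,\seqopt$.
\end{lemma}

\begin{proof}
Add a candidate $i\notin S$ to a set $S$. If $i$ is inactive, $\best(S\cap A)$ does not change. If $i$ is active, we may substitute $v_i$ for the smallest of the $k$ terms of $\best(S\cap A)$, and that term is at most $\best(S\cap A)/k$. Since the event $i\in A$ is independent of $S\cap A$,
\begin{equation}\label{eq:swap}
f(S\cup\{i\})-f(S)\ \ge\ p_i\bigl(v_i-f(S)/k\bigr).
\end{equation}
Build any set $T$ with $|T|\le t$ from the empty set, one candidate at a time. Every set $S$ along the way has $f(S)\le M$, so summing \eqref{eq:swap} gives
\[
M\ \ge\ f(T)\ \ge\ \sum_{i\in T}p_i(v_i-M/k).
\]
In particular, this holds for every possible value $T$ of the optimal strategy's offer set $P$. Averaging, and then using \eqref{eq:hire} and $|H|\le k$, we get
\[
M\ \ge\ \E\sum_{i\in P}p_i(v_i-M/k)\ =\ \E\sum_{i\in H}(v_i-M/k)\ \ge\ \seqopt-M.\qedhere
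\]
\end{proof}

\subsubsection{The dynamic program is a 2-approximation}

The algorithm and the remaining step are those of \citet{PGR}. Number the candidates so that $v_1\ge\dots\ge v_n$, and assume without loss of generality that $k,t\le n$. Set $D(i,\ell,s)=0$ if $i>n$, $\ell=0$ or $s=0$. Otherwise, set
\begin{align*}
D(i,\ell,s)=\max\bigl\{\,&D(i+1,\ell,s),\\
&p_i\bigl(v_i+D(i+1,\ell-1,s-1)\bigr)+(1-p_i)D(i+1,\ell,s-1)\bigr\}.
\end{align*}
The algorithm $\seqalg$ fills in this table in $O(nkt)$ arithmetic operations and then scans the candidates in order. On reaching $i$ with $\ell$ positions and $s$ offers left, it skips $i$ if the first term attains the maximum, and makes an offer otherwise.

\begin{theorem}[\citealp{PGR}]\label{thm:main}
On every instance of the sequential hiring problem, $\seqalg$ has expected value at least $\frac12\,\seqopt$.
\end{theorem}

\begin{proof}
By backward induction, $\seqalg$ is optimal among strategies that scan the candidates in this order and either skip or make an offer to each. These include the list strategy of every set of at most $t$ candidates. Thus $D(1,k,t)\ge M\ge\frac12\,\seqopt$.
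\end{proof}

This completes the proof of the main result. The original proof also gives two intermediate statements about a random path of the optimal tree. We do not need them, but Appendix~\ref{app:path} shows that they follow from \eqref{eq:swap} as well.

\section{Making Offers in Parallel}
\label{sec:par}

For the two variants, we replace $M$ by a price $\lambda$ that can be computed directly. Identity~\eqref{eq:hire} holds in both variants, for the same reason as before. For a vector $x$, we write $x(T)=\sum_{i\in T}x_i$.

Given costs $c_i\ge0$ and a number of offers $m$, define
\begin{equation}\label{eq:price}
\lambda=\max_{|T|\le m}\ \frac{\sum_{i\in T}p_iv_i}{1+\sum_{i\in T}p_ic_i},
\qquad w_i=p_i(v_i-\lambda c_i),
\end{equation}
and let $S^*$ attain the maximum. It can be found by sorting the candidates $O(n^2)$ times (Appendix~\ref{app:price}). Clearing the denominator shows that
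\[
w(T)\le\lambda=w(S^*)\qquad\text{whenever }|T|\le m.
\]
In particular $w_i\ge0$ for all $i\in S^*$, since otherwise deleting $i$ would increase $w(S^*)$. By \eqref{eq:hire}, every strategy satisfies
\begin{equation}\label{eq:split}
\E[v(H)]=\E[w(P)]+\lambda\,\E[c(H)].
\end{equation}

\paragraph{A 2-approximation algorithm.}
We give each position its own list. The lists are balanced by round robin, a standard device in fair division \citep[see][]{CKMPSW}.

\begin{procedure}\label{proc:par}
Compute $S^*$ with $c_i=1/k$ and $m=kt$. Sort it in non-increasing order of $w_i$. For $j=1,\dots,k$, let $L_j$ be the list of candidates of ranks $j,j+k,j+2k,\dots$. In each time step, offer each unfilled position $j$ to the next candidate on $L_j$, if there is one.
\end{procedure}

\begin{lemma}\label{lem:par}
Procedure~\ref{proc:par} is a 2-approximation for hiring with parallel offers.
\end{lemma}

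\begin{proof}
Each list has at most $t$ entries, so the procedure is feasible. Every feasible strategy has $|P|\le kt$ and $c(H)\le1$, so it earns at most $2\lambda$ by \eqref{eq:split}. It therefore suffices to show that each $L_j$ earns at least $w(L_j)$, because these weights sum to $\lambda$.

Every entry of $L_j$ after the first weighs at most the average of the $k$ candidates ranked just before it. These blocks of $k$ candidates are disjoint. Hence every proper suffix of $L_j$ has weight at most $w(S^*)/k=\lambda/k$.

Now build $L_j$ from the back, starting with the empty list. Suppose a proper suffix $L$ earns at least $w(L)$. Putting the preceding candidate $i$ in front of it earns at least
\[
p_iv_i+(1-p_i)w(L)=w(L)+p_i\bigl(v_i-w(L)\bigr)\ge w(L)+w_i.
\]
By induction, $L_j$ earns at least $w(L_j)$.
\end{proof}

\section{Hiring with a Knapsack Budget}
\label{sec:knap}

We return to one offer per time step. Scale the budget to 1 and discard all candidates with $s_i>1$. An offer to someone who no longer fits cannot lead to a hire, so we assume that no strategy makes one.

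\begin{procedure}\label{proc:knap}
Compute $S^*$ with $c_i=2s_i$ and $m=t$. Make offers to its members in non-increasing order of size. Stop when the total size hired exceeds $1/2$ or no members remain.
\end{procedure}

\begin{lemma}\label{lem:knap}
Procedure~\ref{proc:knap} is a 3-approximation for knapsack hiring.
\end{lemma}

\begin{proof}
The procedure makes at most $t$ offers. When $i$ receives one, either nobody has been hired, or the size $u$ already hired satisfies $s_i\le u\le1/2$. In both cases $i$ fits, so the procedure is feasible.

Every feasible strategy has $|P|\le t$ and $c(H)\le2$, so it earns at most $3\lambda$ by \eqref{eq:split}. Our procedure always has $w(P)\ge0$, since $P\subseteq S^*$. It ends either with $c(H)>1$, or with $P=S^*$ and so $w(P)=\lambda$. In both cases $w(P)+\lambda c(H)\ge\lambda$. By \eqref{eq:split}, it earns at least $\lambda$.
\end{proof}

\section{Conclusions}

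The factor of 2 in sequential hiring has a short explanation. Charge the optimal strategy $M/k$ for each hire, where $M$ is the value of the best list. The charges total at most $M$, and the exchange inequality shows that the expected value left over is also at most $M$. The same accounting, with a computed price, handles parallel offers and budgets. We do not know whether an equally short argument gives the stronger constants of \citet{EM}.

\appendix
\section{Appendix}

\subsection{Random paths and their segments}
\label{app:path}

\citet{PGR} obtain their list by sampling a path of the optimal tree. That random list has expected value $\E[f(P)]$, and its guarantee also follows from \eqref{eq:swap}.

\begin{claim}\label{clm:path}
Every sequential strategy that hires at most $k$ candidates satisfies $\E[f(P)]\ge\frac12\E[v(H)]$.
\end{claim}

\begin{proof}
For $i\in P$, let $P_i$ be the set of candidates who received offers before $i$. Sum \eqref{eq:swap} in the order of the offers. Neither the event $i\in P$ nor the set $P_i$ depends on whether $i$ is active, so
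\[
\E[f(P)]\ \ge\ \E\sum_{i\in P}p_i\bigl(v_i-f(P_i)/k\bigr)
\ =\ \E\sum_{i\in H}\bigl(v_i-f(P_i)/k\bigr)
\ \ge\ \E[v(H)]-\E[f(P)].
\]
The last step uses $0\le f(P_i)\le f(P)$ and $|H|\le k$.
\end{proof}

The $j$th \emph{segment} consists of the offers made after the $(j-1)$st acceptance, up to and including the $j$th acceptance if there is one. Conditioned on the earlier history, it is the offer set of a one-position strategy on the remaining candidates. Apply Claim~\ref{clm:path} with $k=1$ and sum over $j$. This shows that running a one-position list on each segment of a sampled path earns at least half the value of the tree, which is Lemma~1 of \citet{PGR}.

\subsection{Computing the price}
\label{app:price}

Problem~\eqref{eq:price} has the form of capacitated assortment optimization, and we use the method of \citet{RSS}. For real $x$, let $S_x$ consist of the $m$ candidates with the largest positive values of $p_i(v_i-xc_i)$, with ties broken by index. If fewer than $m$ values are positive, take all the positive ones. The set $S_\lambda$ maximizes $w(T)$ over $|T|\le m$. Hence $w(S_\lambda)=\lambda$, which means that $S_\lambda$ attains the maximum in \eqref{eq:price}.

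The set $S_x$ is determined by the order, at $x$, of the $n$ lines $x\mapsto p_i(v_i-xc_i)$ and the zero line. Distinct lines among these cross at $O(n^2)$ points in total. Compute $S_x$ at each crossing point and at one point of each complementary interval. All of these sets have size at most $m$, and one of them is $S_\lambda$. The one with the largest ratio therefore serves as $S^*$, and its ratio is $\lambda$.

\end{document}
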